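# EXACT CONDITIONS FOR THE CONVERGENCE OF UNDAMPED GAUSS-SEIDEL-NEWTON METHODS IN SPATIAL PRICE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the projected Gauss-Seidel-Newton method with unit steps on the nonnegative orthant. Ferland, Zubieta and Spiess proved that its limit points are stationary under a hypothesis that lets each diagonal second derivative vary only by a factor smaller than two. We replace this hypothesis by a much weaker one-dimensional inequality (A), and show that (A) is exact. A convex $C^2$ function satisfies (A) if and only if all limit points are stationary after the addition of any convex quadratic with positive diagonal, possibly in more variables. Any nondecreasing $C^1$ supply function violating (A) produces a periodic orbit in some spatial price problem with constant transportation costs, all other functions being affine.

For a random order of the variables the objective need not decrease. On spatial price problems with a positive affine slope on every O-D pair, the exact condition for almost sure convergence is then the symmetrized inequality (B). It holds for all sums of convex and concave nondecreasing $C^1$ functions.

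## 1. INTRODUCTION

A commodity is shipped from supply nodes $i$, $1\le i\le m$, to demand nodes $j$, $1\le j\le n$. Let $t_{ij}$ be the flow, $d_i=\sum_jt_{ij}$ and $b_j=\sum_it_{ij}$. Given supply prices $S_i$, inverse demands $I_j$ and transportation costs $c_{ij}$, an equilibrium is a vector $t\ge0$ with

$$S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\ge0,\qquad\text{with equality if }t_{ij}>0. \tag{1.1}$$

When $S_i$, $c_{ij}$ and $-I_j$ are nondecreasing, the equilibria are the solutions of

$$\operatorname*{Min}_{t\ge0}\ g(t)=\sum_i\int_0^{d_i}S_i+\sum_{i,j}\int_0^{t_{ij}}c_{ij}-\sum_j\int_0^{b_j}I_j . \tag{1.2}$$

The O-D Algorithm of Ferland, Zubieta and Spiess (1986) visits the pairs $(i,j)$ in turn and applies one full projected Newton step to each. Their Theorem 2.3 concerns a general objective $f$ on the orthant. It states that all limit points are stationary under the following hypotheses.

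H1. $f\in C^2$ is convex and bounded from below.

H2. $\nabla_{ii}f>0$ for all $i$.

H3. $\nabla f$ is $L$-Lipschitz, and $\nabla_{ii}f>L/2+\varepsilon$ for all $i$ and some $\varepsilon>0$.

Hypothesis H3 forces $\sup\nabla_{ii}f<2\inf\nabla_{ii}f$, which excludes most nonlinear price functions.

The usual way around H3 is to control the step. Schechter (1968) and Brewster and Kannan (1984, 1986) restrict or compute a relaxation parameter, and Tseng and Yun (2009) use an Armijo rule. Gower et al. (2019) damp randomized Newton steps by a relative smoothness constant. Hien and Gillis (2021) observe that the full-step method used in nonnegative matrix factorization has no guarantee, and damp it using self-concordance. Once sufficient decrease is available, the theory of Luo and Tseng (1993) gives linear convergence for problems such as (1.2) under curvature assumptions.

For the undamped method, exact results are known in one variable. There, convergence is equivalent to the absence of two-cycles (Coppel, 1955; Kahan, 1979). Thorlund-Petersen (2004) characterized the increasing functions for which Newton's method converges for every right-hand side, and showed that they include the sums of convex and concave increasing functions. We know of no such characterization for the coordinate method in arbitrary dimension.

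This paper gives one, and the answer depends on the order of the variables. For $\varphi\in C^1[0,\infty)$ let

$$\delta_\varphi(u,v)=\varphi'(u)(v-u)^2-\int_u^v(\varphi(s)-\varphi(u))\,ds , \tag{1.3}$$

and consider the conditions

$$\delta_\varphi(u,v)\ge0\qquad\text{for all }u,v\ge0, \tag{A}$$

$$\frac{\varphi(v)-\varphi(u)}{v-u}\le\varphi'(u)+\varphi'(v)\qquad\text{for all }0\le u<v. \tag{B}$$

Condition (B) says that $\delta_\varphi(u,v)+\delta_\varphi(v,u)\ge0$, so it follows from (A). A condition holds *strictly* if its inequality is strict for $u\neq v$. Both conditions are preserved by nonnegative combinations and by translations $\varphi(\cdot+\alpha)$, $\alpha\ge0$. An affine function of positive slope satisfies both strictly.

In Section 2 we show that the strict form of (A) can replace H1 and H3 (Theorem 2.2). This part is a short descent argument. The main point is the converse: for a convex objective, any violation of (A) can be turned into a periodic orbit by a quadratic coupling (Theorem 2.5). We then prove that the strict form of (B) suffices for a random order, when $f$ is convex and has a nonempty bounded solution set (Theorem 2.8). In Section 3 the periodic orbits are built inside the spatial price model itself, which gives exact conditions for both orders (Theorem 3.5). Section 4 classifies the usual price functions.

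The periodic orbits use many variables and particular starting points. We make no claim about their stability or about the smallest problem in which they occur.

## 2. O-D PAIRS DECOMPOSITION

Consider the problem

$$\operatorname*{Min}_{x\ge0}f(x),\qquad f\in C^2(\mathbb R^n_+), \tag{2.1}$$

under H2. Let $T_i$ be the continuous map that replaces $x_i$ by $\max\{0,\,x_i-\nabla_if(x)/\nabla_{ii}f(x)\}$. A point is stationary if and only if every $T_i$ fixes it. In particular, a nonconstant periodic orbit contains no stationary point.

The *marginals* of $f$ are the functions $\varphi(s)=\nabla_if(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_n)$. If $u=x_i$, the new value $v$ is the unique solution of

$$v\ge0,\qquad \pi:=\varphi(u)+\varphi'(u)(v-u)\ge0,\qquad v\pi=0. \tag{2.2}$$

By (1.3),

$$\int_u^v\varphi=\pi(v-u)-\delta_\varphi(u,v). \tag{2.3}$$

### 2.1 Cyclic order

The cyclic procedure is $x^{k+1}=T(x^k)$, where $T=T_n\circ\dots\circ T_1$. One application of $T$ is a *sweep*.

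**Proposition 2.1.** Under H2, $f(x)-f(T_ix)\ge\delta_\varphi(u,v)$.

*Proof.* Use (2.3) and $\pi(v-u)=-\pi u\le0$. □

**Theorem 2.2.** Assume H2, and that all marginals of $f$ satisfy (A) strictly. Then every limit point of the cyclic procedure is stationary.

*Proof.* By Proposition 2.1, $f(T_ix)<f(x)$ unless $T_ix=x$. If $\bar x$ is a limit point, the monotone sequence $f(x^k)$ converges to $f(\bar x)$. Continuity gives $f(T\bar x)=f(\bar x)$. Hence $T_1,\dots,T_n$ successively fix $\bar x$. □

Under H3 we have $\delta_\varphi(u,v)\ge\varepsilon(v-u)^2$. Theorem 2.2 therefore contains the theorem of Ferland, Zubieta and Spiess.

For the converse, periodic sequences are written as vectors of $\mathbb R^N$, with indices taken modulo $N$. Let $(\sigma w)_k=w_{k-1}$ and $h_k=e_k-e_{k+1}$. Let $\Pi$ be the orthogonal projection onto $V=\{w:\mathbf 1^Tw=0\}$.

**Lemma 2.3.** If $\varphi$ violates (A), there are a power of two $N\ge4$ and $z\in\mathbb R^N_+$ such that the vectors

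$$\Delta=z-\sigma z,\qquad \pi_k=\varphi(z_{k-1})+\varphi'(z_{k-1})\Delta_k$$

satisfy $\pi^T\Delta<0$.

*Proof.* Let $\delta_\varphi(u,v)<0$. Take $z_1=v$, and return to $z_N=z_0=u$ in $N-1$ equal steps. Summing (2.3) over a period gives

$$\pi^T\Delta=\sum_k\delta_\varphi(z_{k-1},z_k)=\delta_\varphi(u,v)+O(1/N).\qquad\square$$

**Lemma 2.4.** Let $N\ge3$, and let $M$ be symmetric with $M\mathbf 1=0$. If $e_l^TMh_k\le0$ for all $l\ne k$, then $M=c\Pi$ with $c\ge0$.

*Proof.* We have $M_{l,l+1}\le M_{l,l+2}\le\dots\le M_{l,l-1}$. By symmetry, $\sum_lM_{l,l+1}=\sum_lM_{l,l-1}$, so all these inequalities are equalities. By symmetry again, all off-diagonal entries are equal, and $M=c\Pi$. The case $l=k+1$ gives $c\ge0$. □

**Theorem 2.5.** For a convex $f\in C^2(\mathbb R^n_+)$, the following are equivalent.

i) All marginals of $f$ satisfy (A).

ii) Let $r\ge0$, and let $q(x,y)$ be any convex quadratic on $\mathbb R^{n+r}$ with positive diagonal second derivatives, such that $f+q$ is bounded from below on the orthant. Then, from any starting point, every limit point of the cyclic procedure for $f+q$ is stationary.

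If i) fails, the procedure has a nonconstant periodic orbit for some such $q$.

*Proof.* Under i), the marginals of $f+q$ satisfy (A) strictly, and Theorem 2.2 gives ii).

Suppose that the marginal of $f$ in the variable $x_i$ through a point $\bar x$ violates (A). For small $\varepsilon>0$, so does the corresponding marginal of $\tilde f=f+\varepsilon\|x\|^2/2$. Apply Lemma 2.3 to the latter. We construct

$$f+q=\tilde f(x)+\tfrac12\|\xi\|^2+\gamma^Tx+\gamma'^Ty,\qquad \xi=\xi_0+\sum_jx_ja_j+\sum_ly_la'_l\in\mathbb R^{3N},$$

with $a_l'\ne0$ and $\gamma'\ge0$. This function is bounded from below on the orthant, because $\tilde f$ is strongly convex.

Each variable is assigned a vector $w\in\mathbb R^N_+$, where $w_k$ is its value after sweep $k$. At each stage of a sweep we record a $3N\times N$ matrix $Z$ with $Z\mathbf 1=0$, whose column $k$ is the value of $\xi$ at that stage of sweep $k$. Updating a variable with coefficients $a,\gamma$ changes $Z$ into

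$$Z^+=Z+a(w-\sigma w)^T .$$

Just after the update, the terms other than $\tilde f$ contribute $(Z^+)^Ta+\gamma\mathbf 1$ to its partial derivative.

It suffices to find updates that satisfy (2.2) and lead from some $Z_0$ to $Z_0\sigma$. Indeed, column $k$ of $Z_0\sigma$ is column $k+1$ of $Z_0$. So if $\xi_0$ is chosen to make the recorded value correct at the start of the first sweep, it is correct at all times. Below, $R$ is a large parameter.

*Step 1: the variables $x$.* Choose $Z_1$ with $Z_1^TZ_1=R^2\Pi$. Put

$$a_i=-R^{-2}Z_1\pi,\qquad Z_0=Z_1-a_i\Delta^T .$$

Give $x_i$ the values $z$, so that its update takes $Z_0$ to $Z_1$. Since $Z_1^Ta_i=-\Pi\pi$, the choice $\gamma_i=-\mathbf 1^T\pi/N$ makes the linearized derivative in (2.2) vanish.

Each other variable $x_j$ stays at $\bar x_j$. For large $R$, both $Z_0$ and $Z_1$ have rank $N-1$. Hence $a_j$ and $\gamma_j$ can be chosen to cancel the $N$ values of $\nabla_j\tilde f$ at the times when $x_j$ is updated.

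We note that

$$(Z_0\sigma)^T(Z_0\sigma)=R^2\Pi+B+O(R^{-2}),\qquad B=\sigma^T(\Pi\pi\Delta^T+\Delta\pi^T\Pi)\sigma ,$$

and that $\operatorname{tr}B=2\pi^T\Delta<0$.

*Step 2: variables that are positive once per period.* In the space of symmetric matrices annihilating $\mathbf 1$, consider the convex cone generated by the matrices $vh_k^T+h_kv^T$, where $v\in V$ has a strict minimum at $k$. The vectors $\Pi e_l$, $l\neq k$, are limits of such $v$. By Lemma 2.4, the polar cone lies in $\{c\Pi:c\ge0\}$. The closure of the cone thus contains all matrices of nonpositive trace, and the cone itself contains those of negative trace. For some small $\eta>0$ we therefore have a finite sum, independent of $R$,

$$B+\eta\Pi=\sum_{(k,v)}(vh_k^T+h_kv^T).$$

For each term introduce a variable with $w=e_k$ and $a=R^{-2}Z_1v$. During these updates $Z=Z_1+O(R^{-1})$, so $(Z^+)^Ta=v+O(R^{-2})$. For large $R$ this vector of $V$ has its minimum at $k$. Taking $\gamma'=-((Z^+)^Ta)_k\ge0$ gives (2.2).

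Each update adds $vh_k^T+h_kv^T+O(R^{-2})$ to $Z^TZ$. We arrive at a matrix $Z_2$ with

$$Z_2^TZ_2-(Z_0\sigma)^T(Z_0\sigma)=\eta\Pi+O(R^{-2}).$$

Fix $R$ so large that this is also positive definite on $V$.

*Step 3: projections.* For any unit vector $a$ there is $w\ge0$ with $w-\sigma w=-Z^Ta$. With $\gamma'=0$, the corresponding variable satisfies (2.2) and replaces $Z$ by $(I-aa^T)Z$. So every hyperplane projection is available.

By Step 2 and the singular value decomposition, $Z_0\sigma=CZ_2$, where $C$ maps an orthonormal basis $(u_s)$ of the range of $Z_2$ to $(\lambda_su'_s)$. Here $(u'_s)$ is orthonormal and $0<\lambda_s<1$. Choose orthonormal vectors $u''_s$ orthogonal to all the $u_s$ and $u_s'$.

We use the classical device of rotating by projections. In a plane, $p$ successive projections onto lines can turn a vector through a right angle and multiply its length by any factor in $(0,\cos^p(\pi/2p)]$, where $\pi$ is momentarily the usual constant. The upper end tends to 1 as $p\to\infty$. Working in one plane at a time, move each $u_s$ to $\sqrt{\lambda_s}\,u''_s$, and afterwards move each $\sqrt{\lambda_s}\,u''_s$ to $\lambda_su'_s$. The other basis vectors are not disturbed. This leads from $Z_2$ to $Z_0\sigma$.

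The resulting orbit is periodic, and it is nonconstant because $\Delta\ne0$. □

### 2.2 Random order

The random procedure is $x^{k+1}=T_{i_k}(x^k)$. The indices $i_k$ are independent and identically distributed, and each index has positive probability.

The first lemma is the one-variable result of Kahan and Thorlund-Petersen. We include a proof that covers the projection.

**Lemma 2.6.** Let $n=1$. Assume H2, that $\varphi=f'$ satisfies (B) strictly, and that (2.1) has a solution $s^*$. Then $T^k(s)\to s^*$ for all $s\ge0$.

*Proof.* We have $T(s)>s$ for $s<s^*$, and $T(s)<s$ for $s>s^*$. Moreover,

$$\text{no pair }u<v\text{ satisfies both }T(u)\ge v\text{ and }T(v)\le u. \tag{2.4}$$

Otherwise $\varphi(u)+\varphi'(u)(v-u)\le0\le\varphi(v)-\varphi'(v)(v-u)$, contrary to the strict form of (B).

Let $s<s^*$. We claim that all later iterates exceed $s$. If not, let $v>s$ be the predecessor of the first later iterate that is $\le s$. Let $u$ be the predecessor of the first iterate that is $\ge v$. Then $s\le u<v$, $T(u)\ge v$ and $T(v)\le u$, contradicting (2.4). The case $s>s^*$ is symmetric.

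Thus the iterates below $s^*$ increase and those above $s^*$ decrease. If the side changes infinitely often, the two limits are exchanged by $T$, and they coincide by (2.4). Otherwise the sequence converges to a fixed point. In both cases the limit is $s^*$. □

Let $X^*$ be the solution set of (2.1), $f^*$ the optimal value, and $X_\eta=\{x\ge0:f(x)\le f^*+\eta\}$.

**Lemma 2.7.** Assume H2, that $f$ is convex, and that $X^*$ is nonempty and bounded. There are $\eta,\kappa>0$ such that

$$f(T_ix)\le f(x)-\kappa\|T_ix-x\|^2\qquad\text{for all }x\in X_\eta\text{ and all }i. \tag{2.5}$$

*Proof.* The sets $X_\eta$ are compact and decrease to $X^*$, which $T_i$ fixes pointwise. So the steps from $X_\eta$ become uniformly small as $\eta\to0$. By uniform continuity, for small $\eta$ we have $\varphi'\le\frac32\varphi'(u)$ along each such step. Then $\delta_\varphi(u,v)\ge\frac14\varphi'(u)(v-u)^2$, and Proposition 2.1 applies. □

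**Theorem 2.8.** Assume H2, that $f$ is convex, that $X^*$ is nonempty and bounded, and that all marginals satisfy (B) strictly. Almost surely, the random procedure satisfies either $\operatorname{dist}(x^k,X^*)\to0$ or $\|x^k\|\to\infty$. In particular, almost surely every limit point is optimal.

The second alternative is impossible if $\nabla_{ii}f\ge\mu>0$ and $\nabla_{ij}f\ge0$ for all $i,j$.

*Proof.* Fix $x\ge0$, and let $Y$ be the closure of the set of points reachable from $x$ by finite compositions of the $T_i$. The set $Y$ is invariant under each $T_i$, and $f$ attains its minimum over $Y$ at some point $y$. If $y\notin X^*$, some coordinate of $y$ is not optimal. By Lemma 2.6, repeating the corresponding $T_i$ then gives a point of $Y$ with a smaller value. Hence $y\in X^*$.

It follows that some finite composition maps $x$, and also a neighborhood of $x$, into $\{f<f^*+\eta\}$, with $\eta$ as in Lemma 2.7. By compactness, the probability of eventually entering $X_\eta$ is bounded away from zero on each bounded set of starting points. By Lévy's zero-one law, the conditional probability of this event given the first $k$ indices tends almost surely to its indicator. Consequently, almost every run that does not tend to infinity enters $X_\eta$.

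By (2.5) such a run stays in $X_\eta$, its values decrease, and its steps tend to zero. Almost surely the string $1,2,\dots,n$ occurs infinitely often among the indices. A limit point of the iterates at the start of these strings is fixed by every $T_i$. Hence $f(x^k)\to f^*$ and $\operatorname{dist}(x^k,X^*)\to0$.

Under the last assumption, $\nabla_if(x)\ge\nabla_if(0)+\mu x_i$. The variable $x_i$ increases only if $\nabla_if(x)<0$, and its new value is then at most

$$x_i-\nabla_if(x)/\mu\le-\nabla_if(0)/\mu .$$

So the iterates are bounded, whatever the order. □

## 3. THE SPATIAL EQUILIBRIUM PROBLEM

The O-D Algorithm is the cyclic procedure for (1.2), with the pairs $(i,j)$ in lexicographic order. The quadratics of Theorem 2.5 do not have the form (1.2), so necessity needs a new construction.

### 3.1 Periodic orbits

Let $\varphi\in C^1[0,\infty)$ be nondecreasing and violate (A). Take $N,z,\Delta,\pi$ from Lemma 2.3, and put $\bar\pi=\Pi\pi$ and $\tau=\sigma^{-1}$. Fix $a>0$ so small that

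$$\|\bar\pi\|^2>\|\bar\pi+a\Delta\|^2. \tag{3.1}$$

The affine supply and demand functions will have slopes $a$ and $-a$. At a given stage of a sweep, the prices of a node over $N$ consecutive sweeps form a vector. Up to a constant, we represent it by a point of $V$.

A *trade* is a pair of transitions in $V$: a supply transition $x\to x+v$ and a demand transition $y\to y-v$. We require that $v=a(w-\sigma w)$ for some $w\ge0$, and that

$$p=y-x-2v\ \text{ attains its maximum at every }k\text{ with }w_k>0. \tag{3.2}$$

This will be condition (2.2) for a pair with periodic flow $w$ and a suitable constant cost. Two kinds of trades are used.

i) *Averaging.* Both $x$ and $y$ go to $(x+y)/2$. Here $p=0$, so this is always allowed.

ii) *Loan.* Here $v=\theta h_k$ with $\theta>0$. This is allowed if $y-x-2\theta h_k$ is maximal at $k$.

A *Newton move* is the demand transition $\bar\pi+a\Delta\to\bar\pi$, or its image under a power of $\tau$. Trades and Newton moves are both called *moves*. The image of a move under $\tau$ is a move.

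In a trade, $v^Tp=a\sum_kw_k(p_k-p_{k+1})\ge0$. Thus $\|x\|^2+\|y\|^2$ changes by $-2v^Tp-2\|v\|^2\le0$. A Newton move increases the squared norm, by (3.1). We show that this gain can always be recycled.

Consider *particles* of two types, supply (S) and demand (D), each located at a $\tau$-orbit in $V$. A *schedule* is a finite sequence of trades on a finite population, in which any representatives of the orbits may be used. A *stock particle* is a D-particle at $\Pi e_1$ or an S-particle at $-\Pi e_1$.

**Lemma 3.1.**

i) Any particle can be brought to $0$ with the help of one particle that starts and ends at $0$.

ii) For each $x\in V$ and each type, a particle of that type can be brought to $x$ by a schedule that starts with stock particles and particles at $0$ only. For $x$ near $0$, $N$ stock particles suffice.

*Proof.* i) Average the particle with one of the other type at $0$. Then, for $s=0,\dots,\log_2N-1$, average their common location $x'$ with $\tau^{2^s}x'$. The result is the mean of a $\tau$-orbit in $V$, which is $0$.

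ii) The vectors $h_k$ span $V$ and sum to zero. So a point near $0$ has the form $\sum\theta_kh_k$ with small $\theta_k\ge0$. An S-particle at $0$ reaches it by successive loans with stock particles at $\Pi e_1,\dots,\Pi e_N$. The rules are invariant under changing all signs and exchanging the types, so the same holds for D-particles.

Let $\mathcal A$ be the set of points that both types can reach, and let $C$ be its closure. The set $\mathcal A$ is symmetric, is closed under midpoints, and contains a neighborhood $U$ of $0$. Hence $C$ is convex. Its interior lies in $\mathcal A$, since an interior point can be written $(1-\lambda)y+\lambda u$ with $\lambda$ dyadic, $y\in\mathcal A$ and $u\in U$. If one type can reach $x$, repeated averaging gives $(1-2^{-s})x\in\mathcal A$ for all $s$, so $x\in C$.

Suppose that $C\ne V$, and let $x$ be a boundary point nearest to $0$. The open ball of radius $\|x\|$ about $0$ lies in $\mathcal A$, and $C\subset\{y:x^Ty\le\|x\|^2\}$.

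We claim that, after replacing $x$ by $-x$ if necessary, there are indices $k\neq l$ with $x_k>x_{k+1}$ and $x_l>0$. Otherwise every strict descent of the cyclic sequence $x$ starts from its only positive entry, and every strict ascent starts from its only negative entry. As $N\ge3$, some zero entry is then followed by a nonzero entry, which is a contradiction.

For small $\eta>0$, the vector $u=\Pi(\eta e_k-e_l)$ has a strict maximum at $k$ and satisfies $x^Tu<0$. Thus $y=x+\varepsilon u$ lies in the open ball for small $\varepsilon>0$. Fix $\theta>0$ such that $\varepsilon u-2\theta h_k$ still has a strict maximum at $k$. For $\lambda<1$ close to 1, an S-particle at $\lambda x$ can make a loan with a D-particle at $y$, and so reach $\lambda x+\theta h_k$. But

$$x^T(\lambda x+\theta h_k)=\lambda\|x\|^2+\theta(x_k-x_{k+1})>\|x\|^2$$

for $\lambda$ close to 1, a contradiction. Hence $C=V$ and $\mathcal A=V$. □

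Let $E$ be the real vector space with one basis element $[x]_S$ and one basis element $[x]_D$ for each nonzero $\tau$-orbit. Put $[0]_S=[0]_D=0$. The *balance* of a move is the sum of its final symbols minus the sum of its initial symbols. Let $\mathcal C$ be the convex cone generated by the balances of trades. Let $\mathcal E$ be the linear functional with $\mathcal E([x]_S)=\mathcal E([x]_D)=\|x\|^2$. We have seen that $\mathcal E\le0$ on $\mathcal C$.

The next lemma is a converse. Its use of separation follows the derivation of entropy functions from the Hahn-Banach theorem by Feinberg and Lavine (1983).

**Lemma 3.2.** If $\omega\in E$ and $\mathcal E(\omega)<0$, then $\omega\in\mathcal C$.

*Proof.* Put $\rho=[\Pi e_1]_D+[-\Pi e_1]_S$. By Lemma 3.1, for either type, $-[x]\in\mathcal C$ and $[x]-K\rho\in\mathcal C$ for some $K\ge0$; all unwanted particles are brought to $0$. For $x$ near $0$ we may take $K=N$. Therefore

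$$J(\omega)=\inf\{K\in\mathbb R:\omega-K\rho\in\mathcal C\}$$

is less than $+\infty$. It is at least $\mathcal E(\omega)/\mathcal E(\rho)$, and it is sublinear.

Let $\ell\le J$ be linear. Then $\ell\le0$ on $\mathcal C$ and $\ell(\rho)=1$. The functions $\Phi(x)=\ell([x]_S)$ and $\Psi(x)=\ell([x]_D)$ are nonnegative, $\tau$-invariant, zero at $0$ and bounded near $0$.

Averaging gives $\Phi(x)+\Psi(x)\le\Phi(x-v)+\Psi(x+v)$ for all $x,v\in V$. With $H=\Phi+\Psi$ and $G=\Phi-\Psi$, the inequalities for $v$ and $-v$ yield

$$|G(x+v)-G(x-v)|\le H(x+v)+H(x-v)-2H(x).$$

So $H$ is midpoint convex. Being bounded near a point, it is convex and locally Lipschitz, by the Bernstein-Doetsch theorem. Take $v=x/(2r)$ and sum along the segment $[0,x]$. The second differences are nonnegative and telescope, so

$$|G(x)|\le[H(x)-H(x-v)]-[H(v)-H(0)]=O(1/r).$$

Hence $G=0$, and $\Phi=\Psi$ is continuous.

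Loans give

$$\Phi(x+\theta h_k)+\Phi(y-\theta h_k)\le\Phi(x)+\Phi(y)$$

under a condition on $y-x$ alone. The inequality therefore holds for every mollification $\tilde\Phi$ of $\Phi$. Letting $\theta\to0$, we get $(\nabla\tilde\Phi(x)-\nabla\tilde\Phi(y))^Th_k\le0$ when $y-x$ has a strict maximum at $k$. By continuity the same holds when the maximum is not strict.

Take $y=x-s\Pi e_l$ with $l\ne k$, and let $s\downarrow0$. Lemma 2.4 gives $\nabla^2\tilde\Phi(x)=c(x)\Pi$. In orthonormal coordinates on $V$, for $\alpha\neq\beta$, we have $\partial_\alpha c=\partial_\beta(\partial_\alpha\partial_\beta\tilde\Phi)=0$. Since $\dim V\ge2$, the function $c$ is constant.

Thus $\tilde\Phi$, and in the limit $\Phi$, is a multiple of $\|x\|^2$ plus an affine function. Invariance under $\tau$ and $\Phi(0)=0$ remove the affine part of $\Phi$. We conclude that $\ell=\mathcal E/\mathcal E(\rho)$.

By the Hahn-Banach theorem, $J$ is the supremum of the linear functionals below it. So $J=\mathcal E/\mathcal E(\rho)$. If $\mathcal E(\omega)<0$, then $\omega-K\rho\in\mathcal C$ for some $K<0$. Since $-\rho\in\mathcal C$, it follows that $\omega\in\mathcal C$. □

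**Lemma 3.3.** There are an integer $Q\ge1$, sequences $(x_l)_{l\in\mathbb Z}$ and $(y_l)_{l\in\mathbb Z}$ in $V$, and a map $P:\mathbb Z\to\mathbb Z$ with the following properties.

i) $x_{l+Q}=\tau x_l$, $y_{l+Q}=\tau y_l$ and $P(l+Q)=P(l)+Q$. The map $P$ induces a permutation modulo $Q$.

ii) For each $l$, either the steps $x_{l-1}\to x_l$ and $y_{P(l)-1}\to y_{P(l)}$ form a trade, or $x_{l-1}=x_l$ and the second step is a Newton move. The latter case occurs.

*Proof.* The balance $\beta$ of a Newton move has $\mathcal E(\beta)>0$. By Lemma 3.2, $\rho-r\beta\in\mathcal C$ for large $r$. So $\rho$ is the total balance of a finite family $\mathcal M$ of positively weighted moves that includes a Newton move.

For each type and location occurring in $\mathcal M$, take a schedule from Lemma 3.1 that brings a particle of that type there and then brings all particles to $0$. Adding stock particles, which are also brought to $0$, we may assume that these schedules have total balance $-K\rho$ with $K\ge1$. Together with $K$ copies of $\mathcal M$, they give a positively weighted family of moves with total balance zero. The weights solve a homogeneous linear system with integer coefficients, so they can be replaced by positive integers.

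For each type, form the directed multigraph whose vertices are orbits and whose arcs are the transitions of this family. For each Newton move, add a loop at $0$ to the supply graph. The two graphs now have the same number $Q$ of arcs, and their arcs are paired.

Indegree equals outdegree at each nonzero vertex, and hence also at $0$. Every vertex lies on the trajectory of a particle that ends at $0$. So each graph has an Euler circuit starting at $0$.

Lift these circuits to walks $x_0,\dots,x_Q$ and $y_0,\dots,y_Q$ in $V$, applying a suitable power of $\tau$ to each transition. Both walks start and end at $0$, so they extend to $\mathbb Z$ as in i). Adding $Q$ to the index of a step applies $\tau$ to it. We can therefore choose $P(1),\dots,P(Q)$ so that paired transitions carry the same power of $\tau$, and extend $P$ as in i). □

**Theorem 3.4.** Let $\varphi\in C^1[0,\infty)$ be nondecreasing and violate (A). There is a problem (1.1) on which the O-D Algorithm has a nonconstant periodic orbit, and in which

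- all transportation costs are positive constants;
- all inverse demands are $I_j(b)=K-ab$, with $a>0$;
- each supply function is either $ad$ or $\varphi(d)$.

*Proof.* We first fit the two walks of Lemma 3.3 into the lexicographic order. Step $l$ of a walk is the transition from index $l-1$ to index $l$. Both walks have period $NQ$.

Choose integers $\alpha_1<\dots<\alpha_Q$ with $\alpha_l\equiv-P(l)\pmod{NQ}$. Choose $r\equiv-1\pmod N$ such that $n=rQ>\alpha_Q-\alpha_1$, and put $\alpha_{l+Q}=\alpha_l+n$. Then $(\alpha_l)_{l\in\mathbb Z}$ is increasing. Since $n\equiv-Q\pmod{NQ}$, the congruence $\alpha_l\equiv-P(l)$ holds for all $l$.

Every integer has a unique representation

$$\nu NQ+\alpha_l,\qquad 0\le\nu<r,\quad l\in\mathbb Z. \tag{3.3}$$

Indeed, its residue modulo $Q$ determines $l$ modulo $Q$. Its residue modulo $n$ then determines $\nu$, because $\gcd(N,r)=1$.

Take demand nodes $j=1,\dots,n$. Take supply nodes $(s,\nu)$, $1\le s\le Q$, $0\le\nu<r$, with supply function $ad$. They are arranged in groups according to increasing $s$. Node $(s,\nu)$ is assigned to perform step $l$ of the supply walk with the demand node

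$$j=s+\nu NQ+\alpha_l ,$$

whenever $1\le j\le n$. This happens for exactly $Q$ consecutive values of $l$, in the order of increasing $j$.

By (3.3), node $j$ has exactly one partner in each group $s$. With this partner it performs step $s-j$ of the demand walk. Hence it also performs $Q$ consecutive steps, in the right order. Since $s-j\equiv P(l)\pmod{NQ}$, the two steps are paired as in Lemma 3.3.

If the paired steps form a trade, give this O-D pair the periodic flow $w$ of the trade. If the demand step is a Newton move $\tau^\kappa(\bar\pi+a\Delta)\to\tau^\kappa\bar\pi$, the node $(s,\nu)$ does nothing. In that case insert in group $s$ a new supply node with function $\varphi$, which sends the flow $w=\tau^\kappa z$ to $j$. All other flows are zero. As before, $w_k$ is the flow after sweep $k$.

Consider the actual price vector of an affine node under these flows. During a sweep it has the same increments as the assigned part of its walk. The price at the end of sweep $k$ is the price at the start of sweep $k+1$. So, for the actual vector as for the walk, the final value is $\tau$ applied to the initial value. Their difference is thus constant along the sweep and fixed by $\tau$. It is therefore a multiple of $\mathbf 1$.

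It remains to choose the costs so that (2.2) holds.

- For a trade, the vector of differences $I_j-S_i$ just after the update is $p$ plus a constant. Let $c_{ij}$ be its largest entry. The marginal is affine, and (3.2) gives (2.2).
- For a Newton move, the demand price vector just after the update is $\tau^\kappa\pi$ plus a constant. Let $c_{ij}$ be this constant. By the definition of $\pi$, the linearized marginal vanishes at $w_k$ in sweep $k$, which gives (2.2).
- For a pair with zero flow not covered above, take $c_{ij}$ so large that its marginal is positive at the finitely many states of the orbit.

Increasing $K$ and all costs by the same amount makes the costs positive. H2 holds because $a>0$. The algorithm therefore reproduces the prescribed flows, which are not constant since $\Delta\ne0$. □

The function $\varphi$ may instead be placed in the transportation costs, since a nonlinear supply node uses only one O-D pair. It may also be placed in the demand functions, by exchanging the two kinds of nodes and changing the signs of the prices. This exchange preserves the order of the pairs at each node, and updates of pairs without a common node commute.

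### 3.2 Exact conditions

Let $\mathcal F$ be a family of nondecreasing $C^1$ functions on $[0,\infty)$. Call (1.1) an *$\mathcal F$-problem* if the following two conditions hold.

i) Each of $S_i$, $c_{ij}$, $-I_j$ is a nonnegative combination of members of $\mathcal F$ plus a nondecreasing affine term.

ii) For each pair $(i,j)$, at least one of the three affine terms has positive slope.

**Theorem 3.5.**

i) The O-D Algorithm has only equilibria as limit points, for every $\mathcal F$-problem and every starting point, if and only if all members of $\mathcal F$ satisfy (A).

ii) The random procedure has this property almost surely, for every $\mathcal F$-problem and every starting point, if and only if all members of $\mathcal F$ satisfy (B).

When the respective condition holds, the distance from the iterates to the set of equilibria tends to zero (almost surely in case ii)).

*Proof.* The Hessian of $g$ has nonnegative entries, and its diagonal is bounded below by some $\mu>0$. Hence $g(t)\ge g(0)+\nabla g(0)^Tt+\mu\|t\|^2/2$ for $t\ge0$, and the solution set is nonempty and bounded. The iterates are bounded by the last part of the proof of Theorem 2.8.

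Each marginal of $g$ is a nonnegative combination of translates of members of $\mathcal F$, plus an affine function of positive slope. It therefore inherits (A) or (B) in strict form. Theorems 2.2 and 2.8 give sufficiency and the last assertion.

Necessity in i) is Theorem 3.4. For ii), let $\varphi\in\mathcal F$ violate (B) at $u<v$, and put

$$a=\frac{\varphi(v)-\varphi(u)}{v-u}-\varphi'(u)-\varphi'(v)>0 .$$

Take $m=n=1$, with marginal $\psi(s)=\varphi(s)+as+c$. Choose $c$ so that $\psi(u)+\psi'(u)(v-u)=0$. The choice of $a$ gives $\psi(v)+\psi'(v)(u-v)=0$, so the iterates alternate between $u$ and $v$. □

The error bound argument of Luo and Tseng (1993) now gives a rate.

**Corollary 3.6.** Consider an $\mathcal F$-problem in which each of $S_i,c_{ij},I_j$ is constant or has a nowhere vanishing derivative. Under (A) for the cyclic order, and almost surely under (B) for the random order, the flows converge R-linearly to a single equilibrium.

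*Proof.* The iterates eventually stay in the set $X_\eta$ of Lemma 2.7. Write $g(t)=G(At)+c^Tt$, where $At$ lists the arguments of the nonconstant functions. Then $G$ is strongly convex on $AX_\eta$. For a solution $t^*$, some $\mu'>0$ and all $t\in X_\eta$,

$$e(t):=g(t)-g(t^*)\ge\nabla g(t^*)^T(t-t^*)+\mu'\|A(t-t^*)\|^2 .$$

Both terms on the right are nonnegative, and $X^*$ is the polyhedron of points $t\ge0$ where both vanish. By Hoffman's (1952) lemma, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\operatorname{dist}(t,X^*)^2\le Ce(t)$ on $X_\eta$. Here and below, $C$ denotes various constants.

Consider $\ell$ consecutive updates in $X_\eta$ that include every pair. Suppose they lead from $t$ to $t^+$ along a path of length $\Lambda$. Let $\bar t$ be the solution nearest to $t^+$, and let $\pi_{ij}$ be the quantity in (2.2) at the last update of $(i,j)$. Then

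$$\pi_{ij}(t_{ij}^+-\bar t_{ij})\le0,\qquad|\nabla_{ij}g(t^+)-\pi_{ij}|\le C\Lambda ,$$

where $\nabla_{ij}g$ now denotes the derivative with respect to $t_{ij}$. Convexity gives $e(t^+)\le C\Lambda\|t^+-\bar t\|$. With the error bound and (2.5),

$$e(t^+)\le C\Lambda^2,\qquad \Lambda^2\le C\ell\,(e(t)-e(t^+)).$$

So $e$ is divided by at least $1+1/(C\ell)$, and $\Lambda\le\sqrt{C\ell\,e(t)}$.

For the cyclic order, take $\ell=mn$. For the random order, cut the sequence of indices into consecutive minimal stretches that contain every pair. Their lengths are independent and identically distributed with finite mean. By the strong law of large numbers, $e$ and $\Lambda$ almost surely decay geometrically in the number of updates. The result follows in both cases. □

## 4. EXAMPLES

**Proposition 4.1.** Let $\varphi\in C^1[0,\infty)$ be nondecreasing.

i) If $\varphi$ is convex or concave, it satisfies (B).

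ii) If $\varphi$ is convex, it satisfies (A) if and only if $\varphi'\le2\varphi'(0)$.

iii) If $\varphi'(s)=(s+s_0)^{p-1}$ with $s_0>0$ and $p\in\mathbb R$, then (A) holds if and only if $0\le p\le1$.

*Proof.* i) The slope of a secant is at most $\max\{\varphi'(u),\varphi'(v)\}$.

ii) The integral in (1.3) is the integral of $|s-v|\varphi'(s)$ over the interval between $u$ and $v$. This gives sufficiency. For necessity, note that $\delta_\varphi(0,v)/v^2\to\varphi'(0)-\frac12\sup\varphi'$ as $v\to\infty$.

iii) The case $p>1$ follows from ii). Let $0\le p\le1$. If $v>u$, the integrand is largest at $s=u$, because $\varphi'$ is nonincreasing. If $v<u$, the same is true because the integrand equals $\frac{s-v}{s+s_0}(s+s_0)^p$. This gives (A). For $p<0$, monotone convergence gives

$$\lim_{u\to\infty}\frac{\delta_\varphi(u,0)}{u^2\varphi'(u)}=1-\int_0^1s^p\,ds<0 .\qquad\square$$

Table 4.1 lists the consequences of Theorem 3.5. For each $\varphi$ listed, the derivative varies by an unbounded factor, so H3 does not cover the corresponding class of problems.

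**Table 4.1.** Behavior on $\{\varphi\}$-problems ($s_0>0$)

| $\varphi(s)$ | Cyclic order | Random order (almost surely) |
|---|---|---|
| $(s+s_0)^p$, $0<p<1$ | always approaches the equilibria | always approaches the equilibria |
| $\log(s+s_0)$ | always approaches the equilibria | always approaches the equilibria |
| $s^p$, $p>1$, or $e^s$ | cycles on some problem | always approaches the equilibria |
| $-(s+s_0)^{-p}$, $p>0$ | cycles on some problem | always approaches the equilibria |

For instance, suppose that the transportation costs are affine with positive slopes. With concave power supplies and shifted logarithmic demands, the O-D Algorithm needs no step control on a network of any size. With quadratic supplies it can cycle, although Newton's method converges on every coordinate line. Drawing the pairs at random restores convergence with the same undamped steps.
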